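\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\overline{\mathbb D}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\renewcommand{\P}{\mathbb P}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Neg}{neg}

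\allowdisplaybreaks
\begin{document}

\begin{center}
\large\bf Central limit theorem for the eigenvalue counting function of\\ sample covariance matrices with random population and arbitrary data
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\{\lambda_i\}$ be the eigenvalues of
$$\Sigma^{1/2}XX^T\Sigma^{1/2},$$
where $X$ is an arbitrary deterministic $M\times N$ matrix and $\Sigma$ is diagonal with iid positive entries. Suppose the law $\nu$ of these entries has an interval in its support. We show that if $\nu$ has no atom, then the fluctuation of
$$\frac1{\sqrt M}\sum_i f(\lambda_i)$$
around its mean is asymptotically Gaussian (possibly degenerate), uniformly over all $X$ and all $f$ of total variation at most one. This includes the counting function at every energy. If $\nu$ has an atom, the statement is false. The central limit theorem also holds for any Hermitian matrix plus an iid diagonal matrix whose law has no atom and has an interval in its support. As a consequence, for the Anderson model on boxes of $\mathbb Z^d$ with an atomless single-site law whose support is an interval, the counting function satisfies a nondegenerate central limit theorem at every energy in the interior of the spectrum, in every dimension.
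\end{abstract}

\tableofcontents

\section{Background}

We study the eigenvalues $\lambda_1\ge\dots\ge\lambda_M$ of the sample covariance matrix
\begin{equation}\label{eq:model}
\Sigma^{1/2}XX^T\Sigma^{1/2},
\end{equation}
built from an $M\times N$ data matrix $X$ and a positive diagonal population $\Sigma$. In the classical setting $X$ has iid entries and $M$ is proportional to $N$. The limiting spectral distribution then goes back to Marchenko and Pastur \cite{MP}. If $\Sigma$ is deterministic and $f$ is smooth, the linear statistic
\begin{equation}\label{eq:lss}
\sum_i f(\lambda_i)
\end{equation}
has Gaussian fluctuations of order one. See \cite{BS,LP,NY}, and \cite{GLPP} for a class of data with dependent entries.

A population with iid entries raises the fluctuation of \eqref{eq:lss} to order $\sqrt M$. The central limit theorem (CLT) at this scale was proved by Li and Yao \cite{LY}, in the language of scale mixtures, and by Lee and Li \cite{LL}. Both papers take $X$ with iid entries and $f$ analytic, and both give explicit formulas for the centering and the variance. Kwak, Lee and Park \cite{KLP} found a regime in which the largest eigenvalue is Gaussian as well.

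In \cite{LL,LY} the leading fluctuation is a function of $\Sigma$ alone. The randomness of $X$ supplies a self-consistent equation for the resolvent, and the analyticity of $f$ allows this equation to be used away from the spectrum. This suggests asking whether the randomness of $\Sigma$ by itself makes the fluctuation Gaussian, for every $X$, and even for the counting function
$$\cN(E)=\#\{i:\lambda_i>E\}.$$

By interlacing, the fluctuation of $\cN(E)$ is at most of order $\sqrt M$; see \cite{GL}. Its distribution is harder to determine. The general methods of normal approximation in \cite{BGM,Ch} use the smoothness of $f$. The classical CLTs for counting functions use a determinantal structure or a comparison with one \cite{CL,Da}. For an arbitrary $X$ there is no such structure, no self-consistent equation and no local law.

In this paper we answer the question for every population law $\nu$ whose support contains an interval. This class contains the laws with support $[l,1]$ considered in \cite{LL}. We prove that the CLT at scale $\sqrt M$ holds uniformly over all $X$ and all $f$ of total variation at most one \emph{if and only if $\nu$ has no atom}. When $\log\sigma_1$ has finite Fisher information, we deduce that individual eigenvalues are Gaussian wherever the mean eigenvalue density, on the logarithmic scale, is bounded below. The statistics are centered at their means. We do not compute the mean or the variance, which depend on $X$ and need not converge in this generality.

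The same question has been studied for a Hermitian matrix plus an iid diagonal matrix. Ji and Lee \cite{JL} treated deformed Wigner matrices with regular test functions. For the Anderson model, CLTs for the counting function are known in dimension one \cite{Re} and for small intervals in the localized regime \cite{GK}. The results of \cite{Do,GW}, which hold in every dimension, require $C^1$ or polynomial test functions; see also \cite{KP}. Our proof applies to any Hermitian matrix. If the single-site law has no atom and its support is an interval, it gives the CLT for the counting function of the Anderson model at every energy in the interior of the spectrum, for every dimension and disorder strength. We are not aware of an earlier such result for $d\ge2$ outside the localized regime.

\section{Model and main results}

We write $\|f\|_{TV}$ for the total variation of a real function $f$, and $\Neg(H)$ for the number of negative eigenvalues of a Hermitian matrix $H$. Intervals are always of positive length.

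\begin{definition}\label{def:model}
Let $X$ be a deterministic real $M\times N$ matrix with rows $x_1,\dots,x_M$. Let $\Sigma=\diag(\sigma_1,\dots,\sigma_M)$, where the $\sigma_i$ are iid with a law $\nu$ on $(0,\infty)$ that does not depend on $M$.
\end{definition}

Nothing is assumed about $N$ or about the entries, norm or rank of $X$.

\begin{definition}
\begin{itemize}
\item A probability measure on $\R$ is \emph{admissible} if it has no atom and its support contains an interval.
\item For a real random variable $F$ of finite variance, put
$$\Delta(F)=\sup_{\varphi}\Big|\E\,\varphi\Big(\frac{F-\E F}{\sqrt M}\Big)-\E\,\varphi\Big(\sqrt{\frac{\Var F}{M}}\,Z\Big)\Big|,$$
where $Z$ is standard Gaussian and $\varphi$ runs over the $1$-Lipschitz functions.
\end{itemize}
\end{definition}

So $\Delta(F)$ is the Wasserstein distance from the rescaled fluctuation of $F$ to the centered Gaussian law with the same variance.

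\begin{theorem}\label{thm:main}
Suppose the support of $\nu$ contains an interval.
\begin{enumerate}
\item If $\nu$ has no atom, then
$$\lim_{M\to\infty}\ \sup_{N,\,X}\ \sup_{\|f\|_{TV}\le1}\ \Delta\Big(\sum_{i=1}^Mf(\lambda_i)\Big)=0.$$
\item If $\nu$ has an atom at $s$, then there are $M\times M$ matrices $X$ with $\|X-I\|\to0$ for which $\liminf_{M\to\infty}\Delta(\cN(s))>0$.
\end{enumerate}
\end{theorem}

By linearity in $f$, the first part also gives joint asymptotic normality of finitely many statistics. Since it is uniform in $X$, it applies conditionally on $X$ to every random $X$ independent of $\Sigma$. We do not know whether it holds for atomless laws whose support contains no interval. We derive it from the following additive version.

\begin{theorem}\label{thm:additive}
Let $V=\diag(v_1,\dots,v_M)$, where the $v_i$ are iid with an admissible law $\mu$. There is a sequence $\varepsilon_M\to0$, depending only on $\mu$, with the following properties.
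\begin{enumerate}
\item For any finite family of deterministic Hermitian $M\times M$ matrices $K_s$ and real numbers $c_s$ with $\sum_s|c_s|\le1$,
$$\Delta\Big(\sum_sc_s\Neg(K_s+V)\Big)\le\varepsilon_M.$$
\item For any deterministic Hermitian $K$ and any $f$ with $\|f\|_{TV}\le1$, we have $\Delta(\Tr f(K+V))\le\varepsilon_M$.
\end{enumerate}
\end{theorem}

These theorems give a nondegenerate limit when the variance is of order $M$, and say nothing about smaller fluctuations. The next proposition tells us when the counting function has variance of order $M$.

\begin{proposition}\label{prop:variance}
For $E>0$, let $p_i(E)$ be the probability that $\cN(E)$ changes when $\sigma_i$ is replaced by an independent copy $\sigma_i'$. Put $\bar p(E)=M^{-1}\sum_ip_i(E)$. Then
$$\frac12\,\bar p(E)^2\le\frac{\Var\cN(E)}{M}\le\frac12\,\bar p(E).$$
If $\E\sigma_1<\infty$, then also $\int_0^\infty\bar p(E)\,dE=M^{-1}\Tr(XX^T)\,\E|\sigma_1-\sigma_1'|$.
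\end{proposition}

\begin{example}
Let $\nu$ be admissible with bounded support, and suppose $\|X\|\le C$ and $\Tr XX^T\ge M/C$. Then $\bar p\le1$ vanishes outside a fixed bounded interval and its integral is bounded below. So for some $c>0$ we have $\Var\cN(E)\ge cM$ on a set of energies of Lebesgue measure at least $c$. Uniformly on this set, the standardized counting function is asymptotically standard Gaussian.
\end{example}

We give two further consequences. They and Proposition \ref{prop:variance} are proved in Section \ref{sec:consequences}.

\begin{corollary}\label{cor:eigenvalue}
Suppose $\log\sigma_1$ has an absolutely continuous density $g$ with $\int (g')^2/g<\infty$. Then the mean eigenvalue density $\rho(E)=-M^{-1}\frac{d}{dE}\E\cN(E)$ exists for all $E>0$. Let $X$, $k\in\{1,\dots,M\}$ and $E>0$ depend on $M$ in such a way that
$$\E\cN(E)=k+o(\sqrt M)\qquad\text{and}\qquad\liminf_{M\to\infty}E\rho(E)>0.$$
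Then $\Var\cN(E)$ is of order $M$, and
$$\frac{M\rho(E)}{\sqrt{\Var\cN(E)}}\,(\lambda_k-E)$$
converges in distribution to a standard Gaussian variable.
\end{corollary}

\begin{example}
The assumption on $g$ holds for the Jacobi density proportional to $(t-l)^{b}(1-t)^{b'}$ on $[l,1]$, with $l\in(0,1)$ and $b,b'>1$. Suppose also that the nonzero singular values of $X$ lie in a fixed compact subset of $(0,\infty)$. The energies with $E\rho(E)<\delta$ then carry at most $C\delta M$ nonzero eigenvalues on average. Hence all but $C\delta M$ of the indices $k\le\rank X$ admit an $E$ with $|\E\cN(E)-k|\le1$ and $E\rho(E)\ge\delta$, and Corollary \ref{cor:eigenvalue} applies to them.
\end{example}

\begin{corollary}\label{cor:anderson}
Let $d\ge1$, let $A_L$ be the adjacency matrix of the box $\{1,\dots,L\}^d\subset\mathbb Z^d$, and let $V$ be diagonal with iid entries. Suppose their law has no atom and its support is the closure of $(a,b)$, where $-\infty\le a<b\le\infty$. Fix $E\in(a-2d,b+2d)$ and let $n_L$ be the number of eigenvalues of $A_L+V$ below $E$. Then $\Var n_L$ is of order $L^d$, and $(n_L-\E n_L)/\sqrt{\Var n_L}$ converges in distribution to a standard Gaussian variable as $L\to\infty$.
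\end{corollary}

Let us describe the difficulty in the proof. Suppose the counting function is smoothed on a scale $\eta$. A martingale argument gives the CLT when $\eta\gg M^{-1/2}$. But the smoothing affects about $M\eta$ eigenvalues, so a direct comparison requires $\eta\ll M^{-1/2}$. To bridge the two ranges we show that the smoothing changes the counting function by an almost deterministic amount. The tool is the following estimate, stated after a Cayley transform so that it is uniform over all matrices.

Let $\DD=\{w\in\C:|w|\le1\}$. For an $n\times n$ complex matrix $U$ with $\|U\|<1$ and $w\in\DD^{\,n}$, write $W=\diag(w_1,\dots,w_n)$ and
$$L_U(w)=\log\det(I-UW):=-\sum_{p\ge1}\frac1p\Tr (UW)^p.$$

\begin{proposition}\label{prop:regularity}
Let $h=\psi^2$ be a probability density on $\R/2\pi\mathbb Z$, with $\psi$ real and smooth. Let $\beta_1,\dots,\beta_n$ be iid with density $h$, and for $\Im z\ge0$ put
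$$\Lambda(z)=\frac1n\,\E\,L_U\big(e^{\ii(\beta_1+z)},\dots,e^{\ii(\beta_n+z)}\big).$$
There is a bounded nondecreasing function $\omega$, depending only on $h$, such that $\omega(\eta)\to0$ as $\eta\downarrow0$ and
$$|\Lambda''(z)|\le\frac{\omega(\Im z)}{\Im z}\qquad\text{for all $n$, all $\|U\|<1$ and all $z$ with $\Im z>0$.}$$
\end{proposition}

The function $\Lambda'$ plays the role of the averaged Stieltjes transform. Wegner's spectral averaging \cite{We} shows that it is bounded, and hence that $|\Lambda''(z)|\le C/\Im z$. The new point is the factor $\omega$. It comes from the fact that the columns of $I-UW$ are independent, so that $|\det(I-UW)|^2$ is a Gram determinant of independent vectors. This view of a determinant is familiar from Girko's work on non-Hermitian matrices \cite{Gi}. Here we use it to show that $\Re\Lambda$ is almost concave in the real direction, arbitrarily close to the real axis. Proposition \ref{prop:regularity} is proved in Section \ref{sec:regularity}.

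\section{Preliminaries}

We use the following standard facts; see \cite{BLM} and \cite[Corollary 3.1]{HH}.
\begin{itemize}
\item (Efron--Stein.) Let $F$ be a function of $n$ independent variables, and let $F^{[j]}$ be obtained by replacing the $j$th one by an independent copy. Then $\Var F\le\frac12\sum_j\E|F-F^{[j]}|^2$.
\item (Bounded differences.) If changing one variable changes $F$ by at most $b$, then
\begin{equation}\label{eq:bd}
\E|F-\E F|^2\le b^2n,\qquad \E|F-\E F|^4\le Cb^4n^2.
\end{equation}
\item (Martingale CLT.) For each $M$ let $\xi_1,\dots,\xi_M$ be martingale differences bounded by a fixed constant. If $M^{-1}\sum_i\E[\xi_i^2|\cF_{i-1}]$ converges in probability to a constant $s^2\ge0$, then $M^{-1/2}\sum_i\xi_i$ converges in distribution to $N(0,s^2)$.
\end{itemize}
It is immediate from the definition of $\Delta$ that
\begin{equation}\label{eq:lip}
|\Delta(F)-\Delta(\tilde F)|\le2\sqrt{\Var(F-\tilde F)/M}.
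\end{equation}

The next three lemmas are deterministic and are proved in Appendix \ref{sec:aux}. Throughout, $\|U\|<1$ and $R=R(w)=(I-UW)^{-1}$.

\begin{lemma}\label{lem:schur}
\begin{enumerate}
\item Let $S$ be a nonempty set of indices and fix $w_k\in\DD$ for $k\notin S$. There is an $|S|\times|S|$ matrix $U'$ with $\|U'\|<1$ such that
$$L_U(w)=L_U(w)\big|_{w_S=0}+L_{U'}(w_S)\qquad\text{for all }w_S\in\DD^{\,S}.$$
\item For each $j$ there is $\gamma_j$ with $|\gamma_j|<1$, not depending on $w_j$, such that
\begin{equation}\label{eq:one}
L_U(w)=L_U(w)\big|_{w_j=0}+\log(1-\gamma_jw_j),\qquad w_j\frac{\partial L_U}{\partial w_j}=1-R_{jj},\qquad R_{jj}=\frac1{1-\gamma_jw_j}.
\end{equation}
\item If $|\gamma|<1$, then $|\arg(1-\gamma\zeta)|\le\pi/2$ on $\DD$, and $\alpha\mapsto\arg(1-\gamma e^{\ii\alpha})$ has total variation at most $2\pi$ on $[0,2\pi]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ward}
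If $w,w'\in\DD^{\,n}$ differ only in the $j$th coordinate, then
$$\sum_{i\ne j}(1-|w_i|^2)\,|R_{ii}(w)-R_{ii}(w')|\le4.$$
\end{lemma}

\begin{definition}
Let $\cC_M$ be the class of functions on $\DD^{\,M}$ of the form
\begin{equation}\label{eq:class}
F(w)=\sum_sc_s\Im L_{U_s}(w),
\end{equation}
where the sum is finite, $\|U_s\|<1$, and the $c_s$ are real with $\sum_s|c_s|\le1$. For $\alpha\in\R^M$ we write $e^{\ii\alpha}=(e^{\ii\alpha_1},\dots,e^{\ii\alpha_M})$.
\end{definition}

By Lemma \ref{lem:schur}, changing one coordinate changes any $F\in\cC_M$ by at most $\pi$.

\begin{lemma}\label{lem:cayley}
Let $K_s$ and $c_s$ be as in Theorem \ref{thm:additive}. For $v\in\R^M$ put $V=\diag(v)$ and $\alpha_j=\pi+2\arctan v_j$. There are $F_\kappa\in\cC_M$ and constants $b_\kappa$, for $\kappa\in(0,1)$, such that $F_\kappa(e^{\ii\alpha})+b_\kappa$ is bounded uniformly in $\kappa$ and $v$, and
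$$\lim_{\kappa\downarrow0}\big(F_\kappa(e^{\ii\alpha})+b_\kappa\big)=\sum_sc_s\Neg(K_s+V)$$
whenever all the matrices $K_s+V$ are invertible.
\end{lemma}

\section{A central limit theorem with absorption}

Moving the variables $w_j$ from the unit circle into the disc is our way of smoothing. We think of $1-|w_j|^2$ as the absorption at site $j$. In this section we prove the CLT when the mean absorption is much larger than $M^{-1/2}$. The decomposition into martingale differences is the usual one for linear statistics; compare \cite{BS,BGM}.

\begin{proposition}\label{prop:absorb}
For each $M$ let $w_1,\dots,w_M$ be iid with a law $\mu_M$ on $\{\frac12\le|\zeta|\le1\}$. Suppose $\mu_M$ converges in total variation to an atomless law $\mu_\infty$, and
$$a_M:=\E(1-|w_1|^2)\quad\text{satisfies}\quad\sqrt M\,a_M\to\infty.$$
Then $\Delta(F_M(w))\to0$ for every sequence $F_M\in\cC_M$.
\end{proposition}

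\begin{proof}
Write $F=F_M$ as in \eqref{eq:class}, and let $\gamma_{i,s}$ be the number $\gamma_i$ associated with $U_s$. Let $\cF_i=\sigma(w_1,\dots,w_i)$ and define the random functions
$$\phi_i(\zeta)=\sum_sc_s\,\E\big[\arg(1-\gamma_{i,s}\zeta)\,\big|\,\cF_{i-1}\big],\qquad\zeta\in\DD.$$
They are bounded by $\pi/2$. Since $\gamma_{i,s}$ does not depend on $w_i$, \eqref{eq:one} gives
$$\E[F|\cF_i]-\E[F|\cF_{i-1}]=\phi_i(w_i)-\int\phi_i\,d\mu_M.$$
The sum of the conditional variances is therefore $Q=\sum_i\Var_{\mu_M}(\phi_i)$, and $\E Q=\Var F\le\pi^2M$. We claim that
\begin{equation}\label{eq:Q}
\E|Q-\E Q|=o(M).
\end{equation}
Given \eqref{eq:Q}, the martingale CLT applies along every subsequence on which $\Var F/M$ converges. The second moments are bounded, so the convergence also holds in Wasserstein distance. This proves the proposition.

To prove \eqref{eq:Q}, fix $r\in(\frac34,1)$ and put $\phi_i^r(\zeta)=\phi_i(r\zeta)$ and $Q_r=\sum_i\Var_{\mu_M}(\phi_i^r)$. For two functions bounded by $\pi/2$ we have
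\begin{equation}\label{eq:varlip}
|\Var_{\mu_M}(\phi)-\Var_{\mu_M}(\tilde\phi)|\le2\pi\int|\phi-\tilde\phi|\,d\mu_M.
\end{equation}

{\bf Comparison of $Q$ and $Q_r$.} If $|u|<1$ and $t\in[0,1]$, then $|1-u|\le|1-tu|+(1-t)\le2|1-tu|$. Hence
$$|\arg(1-\gamma\zeta)-\arg(1-r\gamma\zeta)|\le\min\Big\{\pi,\frac{2(1-r)}{|1-\gamma\zeta|}\Big\}.$$
Let $\delta=\sqrt{1-r}<\frac12$. The right side is at most $2\delta$ outside the set $\{\zeta\in\DD:|1-\gamma\zeta|<\delta\}$. This set is empty unless $|\gamma|>\frac12$, so its diameter is at most $4\delta$. By \eqref{eq:varlip},
\begin{equation}\label{eq:QQr}
\limsup_{M\to\infty}\frac{\E|Q-Q_r|}{M}\le2\pi\Big(2\delta+\pi\sup_{\operatorname{diam}D\le4\delta}\mu_\infty(D)\Big).
\end{equation}
Since $\mu_\infty$ has no atom, the right side tends to $0$ as $r\uparrow1$.

{\bf Concentration of $Q_r$.} Fix $j$ and replace $w_j$ by an independent copy $w_j'$. We mark the resulting quantities with a prime and put $\cF_i'=\sigma(w_1,\dots,w_i,w_j')$. Only the functions $\phi_i$ with $i>j$ change. For $i>j$ let
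$$b_i=(1-|w_i|^2)\sum_s|c_s|\,|\gamma_{i,s}-\gamma_{i,s}'|.$$
By \eqref{eq:one} and $|w_i|\ge\frac12$, for each of the matrices $U_s$ we have
$$|\gamma_i-\gamma_i'|=\frac{|1-\gamma_iw_i|\,|1-\gamma_i'w_i|}{|w_i|}\,|R_{ii}-R_{ii}'|\le8|R_{ii}-R_{ii}'|.$$
So Lemma \ref{lem:ward} gives $\sum_{i>j}b_i\le32$.

The map $\gamma\mapsto\arg(1-r\gamma\zeta)$ is $(1-r)^{-1}$-Lipschitz on $\DD$. Moreover, $w_i$ is independent of the family formed by $\cF'_{i-1}$ and all the $\gamma_{i,s},\gamma_{i,s}'$. Writing $\hat b_i=\E[b_i|\cF'_{i-1}]$, we obtain
$$\sup_\zeta|\phi_i^r(\zeta)-(\phi_i^r)'(\zeta)|\le\frac1{1-r}\sum_s|c_s|\,\E\big[|\gamma_{i,s}-\gamma_{i,s}'|\,\big|\,\cF'_{i-1}\big]=\frac{\hat b_i}{(1-r)a_M}.$$
Since $\hat b_i$ is $\cF'_{k-1}$-measurable for $k\ge i$,
$$\E\Big(\sum_{i>j}\hat b_i\Big)^2\le2\sum_{i>j}\E\Big[\hat b_i\sum_{k\ge i}\hat b_k\Big]=2\sum_{i>j}\E\Big[\hat b_i\sum_{k\ge i}b_k\Big]\le2\cdot32^2.$$
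Now \eqref{eq:varlip} and the Efron--Stein inequality give
$$\Var Q_r\le\frac{CM}{(1-r)^2a_M^2}=o(M^2).$$
Combining this with \eqref{eq:QQr} and letting $r\uparrow1$ proves \eqref{eq:Q}.
\end{proof}

\section{A regularity estimate: proof of Proposition \ref{prop:regularity}}\label{sec:regularity}

In this section constants depend only on $h$.

\begin{lemma}\label{lem:concave}
For all $n$, all $\|U\|<1$ and all $z$ with $\eta=\Im z>0$,
$$|\Lambda'(z)|\le C,\qquad\Re\Lambda''(z)\le C\log(2+\eta^{-1}).$$
\end{lemma}

\begin{proof}
Put $w_j=e^{\ii(\beta_j+z)}$, $L=L_U(w)$ and $\partial_j=\partial/\partial\beta_j$. Then
$$\Lambda'(z)=\frac1n\sum_j\E\,\partial_jL,\qquad\Lambda''(z)=\frac1n\sum_{j,k}\E\,\partial_j\partial_kL.$$
For $|\gamma|<1$, Parseval's identity gives $\int_0^{2\pi}|\log(1-\gamma e^{\ii\beta})|^2d\beta\le2\pi\sum_{p\ge1}p^{-2}$. Using \eqref{eq:one} and integrating by parts in $\beta_j$, we get
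\begin{equation}\label{eq:diag}
|\E\,\partial_jL|+|\E\,\partial_j^2L|\le C.
\end{equation}
This proves the first bound and controls the diagonal terms in the second.

{\bf An identity for the off-diagonal terms.} Let $\Gamma=(I-UW)^*(I-UW)$ be the Gram matrix of the columns of $I-UW$, so that $2\Re L=\log\det\Gamma$. The $j$th column is $e_j-w_jUe_j$, and no other column depends on $\beta_j$. So the matrix $\Gamma^{(j)}$, obtained by deleting row and column $j$, does not depend on $\beta_j$. Put
$$Y=\Gamma^{-1},\qquad r_{jk}=\frac{|Y_{jk}|^2}{Y_{jj}Y_{kk}}.$$
For $j\ne k$, Jacobi's formula for the minors of an inverse matrix gives
$$Y_{jj}=\frac{\det\Gamma^{(j)}}{\det\Gamma},\qquad Y_{jj}Y_{kk}-|Y_{jk}|^2=\frac{\det\Gamma^{(jk)}}{\det\Gamma},$$
where an empty determinant equals $1$. Therefore
$$1-r_{jk}=\frac{\det\Gamma\cdot\det\Gamma^{(jk)}}{\det\Gamma^{(j)}\cdot\det\Gamma^{(k)}}.$$
Each of the three minors is independent of $\beta_j$ or of $\beta_k$. Hence $2\partial_j\partial_k\Re L=\partial_j\partial_k\log(1-r_{jk})$. Let $\theta_j=h'(\beta_j)/h(\beta_j)$ and $\Theta=\sum_j\theta_j^2$. Note that $h'$ vanishes wherever $h$ does, and that $\E\Theta\le4n\int(\psi')^2$. Integrating by parts in $\beta_j$ and $\beta_k$, and expanding the logarithm, we find
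\begin{equation}\label{eq:offdiag}
2\sum_{j\ne k}\Re\E\,\partial_j\partial_kL=\E\sum_{p\ge1}\frac{-T_p}{p},\qquad T_p:=\sum_{j\ne k}\theta_j\theta_kr_{jk}^p.
\end{equation}

{\bf Estimation of $T_p$.} The matrix $(Y_{jk}/\sqrt{Y_{jj}Y_{kk}})$ and its complex conjugate are positive definite. By the Schur product theorem, $(r_{jk}^p)_{j,k}$ is positive semidefinite for every $p\ge1$. Its diagonal entries equal $1$, so
\begin{equation}\label{eq:T1}
-T_p\le\Theta.
\end{equation}
For large $p$ we need a second bound. The singular values of $I-UW$ lie in $[1-e^{-\eta},2]$. So the extreme eigenvalues $y_-\le y_+$ of $Y$ satisfy $y_+/y_-\le\kappa:=4(1-e^{-\eta})^{-2}$. It follows that
$$\sum_kr_{jk}\le\frac{(Y^2)_{jj}}{Y_{jj}\,y_-}\le\kappa.$$
For $j\ne k$, the number $Y_{jj}(1-r_{jk})$ is the minimum of $x^*Yx$ over $x\in e_j+\C e_k$, which is at least $y_-$. Hence $r_{jk}\le1-\kappa^{-1}$. Using $2|\theta_j\theta_k|\le\theta_j^2+\theta_k^2$, we obtain
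\begin{equation}\label{eq:T2}
|T_p|\le\kappa(1-\kappa^{-1})^{p-1}\,\Theta.
\end{equation}
We apply \eqref{eq:T1} for $p\le\kappa^2$ and \eqref{eq:T2} for $p>\kappa^2$. This gives
$$\sum_{p\ge1}\frac{-T_p}{p}\le(2+2\log\kappa)\,\Theta.$$
Together with \eqref{eq:diag} and \eqref{eq:offdiag}, this proves the second bound.
\end{proof}

Lemma \ref{lem:concave} bounds only the real part of $\Lambda''$, and only from one side. Analyticity turns this into a bound on $|\Lambda''|$.

\begin{proof}[Proof of Proposition \ref{prop:regularity}]
Let $\omega(\eta)$ be the supremum of $\Im z\cdot|\Lambda''(z)|$ over all $n$, all $\|U\|<1$ and all $z$ with $0<\Im z\le\eta$. It is nondecreasing, and it is bounded by Lemma \ref{lem:concave} and Cauchy's estimate.

Suppose $\omega(\eta)$ does not tend to $0$. Then there are functions $\Lambda_k$ of the given form and points $x_k+\ii\eta_k$ with $\eta_k\to0$ and $\eta_k|\Lambda_k''(x_k+\ii\eta_k)|\ge c>0$. The functions
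$$G_k(\zeta)=\Lambda_k'(x_k+\eta_k\zeta)$$
are analytic and uniformly bounded on the upper half-plane. By Montel's theorem, a subsequence converges locally uniformly to a bounded analytic function $G$ with $|G'(\ii)|\ge c$. By Lemma \ref{lem:concave},
$$\Re G_k'(\zeta)\le C\eta_k\log\Big(2+\frac1{\eta_k\Im\zeta}\Big)\to0.$$
So $u=-\Re G'$ is a nonnegative harmonic function. Harnack's inequality in the half-plane gives $u(\ii y)\ge u(\ii)/y$ for $y\ge1$. Hence
$$\Im G(\ii)-\Im G(\ii y)=\int_1^yu(\ii t)\,dt\ge u(\ii)\log y.$$
Since $G$ is bounded, $u(\ii)=0$, and so $u$ vanishes identically. Thus $G'$ is constant, and the constant is $0$ because $G$ is bounded. This contradicts $|G'(\ii)|\ge c$.
\end{proof}

\section{Proof of the main theorems}

We first remove the absorption from Proposition \ref{prop:absorb}.

\begin{proposition}\label{prop:circle}
Let $\alpha_1,\dots,\alpha_M$ be iid with an admissible law $\mu_0$ on $(0,2\pi)$. Then
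$$\lim_{M\to\infty}\sup_{F\in\cC_M}\Delta\big(F(e^{\ii\alpha})\big)=0.$$
\end{proposition}

\begin{proof}
Fix a compact interval $J\subset(0,2\pi)$ contained in the support of $\mu_0$. Fix a density $h=\psi^2$ supported in $J$ with $\psi$ smooth, and let $\omega$ be given by Proposition \ref{prop:regularity}.

{\bf Choice of parameters.} Let $B\ge2$ be an integer. Choose $A\ge2B^2$ so large that
\begin{equation}\label{eq:A}
B(1+\log B)\,\omega(B^2/A)\le B^{-1},
\end{equation}
and choose an integer $m\ge AB$. Cut $J$ into consecutive intervals $J_1,\dots,J_m$ with $\int_{J_k}h=1/m$. Each of them has $\mu_0(J_k)>0$. These choices do not depend on $M$. Put
$$\epsilon=\frac A{\sqrt M},\qquad\eta=\frac BA,\qquad\eta'=B\eta\le\frac12,$$
and let $M$ be so large that
\begin{equation}\label{eq:Mlarge}
\epsilon\le\min\{B^{-2},\mu_0(J_1),\dots,\mu_0(J_m)\}.
\end{equation}

{\bf A coupling.} Let $\mu_1=m^{-1}\sum_k\mu_0(\,\cdot\,|J_k)$. By \eqref{eq:Mlarge}, $\epsilon\mu_1\le\mu_0$. Independently for each site $j$, we construct a pair $(\alpha_j,\beta_j)$ as follows.
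\begin{itemize}
\item With probability $1-\epsilon$, the site is unmarked, and $\alpha_j=\beta_j$ has law $(\mu_0-\epsilon\mu_1)/(1-\epsilon)$.
\item With probability $\epsilon$, the site is marked. We then pick $k$ uniformly from $\{1,\dots,m\}$, draw $\alpha_j$ from $\mu_0(\,\cdot\,|J_k)$, and draw $\beta_j$ from the density $mh\mathbf 1_{J_k}$.
\end{itemize}
The $\alpha_j$ are iid with law $\mu_0$, as required. Let $S$ be the set of marked sites, so that $\E|S|=A\sqrt M$. Let $\cG$ be the $\sigma$-algebra generated by $S$ and $(\beta_j)_{j\notin S}$. Given $\cG$, the variables $(\beta_j)_{j\in S}$ are iid with density $h$. For $\Im z\ge0$ put
$$w_j(z)=\begin{cases}e^{\ii(\beta_j+z)},&j\in S,\\ e^{\ii\beta_j},&j\notin S.\end{cases}$$
Let $F\in\cC_M$ be as in \eqref{eq:class}. We show that there is a deterministic number $c$ such that
\begin{equation}\label{eq:compare}
\E\big|F(e^{\ii\alpha})-F(w(\ii\eta))-c\big|\le\frac{C\sqrt M}{B},
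\end{equation}
where $C$ is an absolute constant.

{\bf Replacing $\alpha$ by $\beta$.} If $\phi$ has bounded variation, then $\E|\phi(\alpha_j)-\phi(\beta_j)|\le\epsilon\|\phi\|_{TV}/m$. Indeed, at a marked site both points lie in the same uniformly chosen interval $J_k$. By Lemma \ref{lem:schur}, $F(e^{\ii\alpha})$ has total variation at most $2\pi$ in each $\alpha_j$. Replacing the coordinates one at a time, we get
\begin{equation}\label{eq:step1}
\E|F(e^{\ii\alpha})-F(w(0))|\le\frac{2\pi\epsilon M}{m}\le\frac{2\pi\sqrt M}{B}.
\end{equation}

{\bf Averaging over the marked sites.} Define
$$\Phi(z)=\sum_sc_s\,\E\big[L_{U_s}(w(z))\,\big|\,\cG\big],$$
so that $\Im\Phi(z)=\E[F(w(z))|\cG]$. We apply \eqref{eq:bd} conditionally on $\cG$ to the $|S|$ remaining variables. For $z\in\{0,\ii\eta\}$ this gives
\begin{equation}\label{eq:step2}
\E|F(w(z))-\Im\Phi(z)|\le\pi\sqrt{\epsilon M}\le\frac{\pi\sqrt M}{B}.
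\end{equation}

{\bf Use of the regularity estimate.} Given $\cG$, the first part of Lemma \ref{lem:schur} eliminates the unmarked sites. Each term of $\Phi$ then equals a constant plus $c_s|S|\Lambda(z)$, with $\Lambda$ of the form considered in Proposition \ref{prop:regularity}. Hence, for $0<y\le\eta'$,
$$|\Phi''(\ii y)|\le\frac{|S|\,\omega(\eta')}{y},\qquad\text{and so}\qquad|\Phi'(\ii y)-\Phi'(\ii\eta')|\le|S|\,\omega(\eta')\log\frac{\eta'}{y}.$$
Now $\Im\Phi(\ii\eta)-\Im\Phi(0)=\int_0^\eta\Re\Phi'(\ii y)\,dy$ and $\int_0^\eta\log(\eta'/y)\,dy=\eta(1+\log B)$. Since $\eta\,\E|S|=B\sqrt M$, \eqref{eq:A} yields
\begin{equation}\label{eq:step3}
\E\big|\Im\Phi(\ii\eta)-\Im\Phi(0)-\eta\Re\Phi'(\ii\eta')\big|\le B\sqrt M\,(1+\log B)\,\omega(\eta')\le\frac{\sqrt M}{B}.
\end{equation}

{\bf Concentration of $\Phi'(\ii\eta')$.} Let $w=w(\ii\eta')$. Its coordinates are independent, and $S=\{j:|w_j|<1\}$. By \eqref{eq:one},
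$$\Phi'(\ii\eta')=\ii\sum_sc_s\,\E[T_s|\cG],\qquad T_s:=\sum_{j\in S}\Big(1-\big((I-U_sW)^{-1}\big)_{jj}\Big).$$
Suppose one coordinate $w_k$ is changed. By Lemma \ref{lem:ward}, the terms of $T_s$ with $j\ne k$ change by at most $4/(1-e^{-2\eta'})\le4/\eta'$ in total. The term $j=k$, when present, has modulus at most $e^{-\eta'}/(1-e^{-\eta'})\le1/\eta'$ by \eqref{eq:one}. So $T_s$ changes by at most $6/\eta'$. From \eqref{eq:bd} and Jensen's inequality,
\begin{equation}\label{eq:step4}
\eta\,\E\big|\Phi'(\ii\eta')-\E\Phi'(\ii\eta')\big|\le\frac{6\eta\sqrt M}{\eta'}=\frac{6\sqrt M}{B}.
\end{equation}
Adding \eqref{eq:step1}--\eqref{eq:step4} gives \eqref{eq:compare} with $c=-\eta\Re\E\Phi'(\ii\eta')$.

{\bf Conclusion.} Let $B=B_M\to\infty$ so slowly that \eqref{eq:Mlarge} holds for all large $M$, and take any sequence $F=F_M\in\cC_M$. The difference $D=F(e^{\ii\alpha})-F(w(\ii\eta))$ depends on $M$ independent sites, and each site changes it by at most $2\pi$. So $\|D-\E D\|_4\le C\sqrt M$ by \eqref{eq:bd}, while $\|D-\E D\|_1=o(\sqrt M)$ by \eqref{eq:compare}. H\"older's inequality gives
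$$\sqrt{\Var D}\le\|D-\E D\|_1^{1/3}\,\|D-\E D\|_4^{2/3}=o(\sqrt M).$$

The variables $w_j(\ii\eta)$ are iid with modulus at least $e^{-1/2}>\frac12$. Their law is within total variation distance $\epsilon\to0$ of the atomless law of $e^{\ii\alpha_1}$. Moreover,
$$\sqrt M\,\E\big(1-|w_1(\ii\eta)|^2\big)=A(1-e^{-2\eta})\ge A\eta=B\to\infty.$$
So Proposition \ref{prop:absorb} gives $\Delta(F(w(\ii\eta)))\to0$. By \eqref{eq:lip}, $\Delta(F(e^{\ii\alpha}))\to0$. Since the sequence $F_M$ was arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
The law of $\alpha_j=\pi+2\arctan v_j$ is admissible. Let $\varepsilon_M=\sup_{F\in\cC_M}\Delta(F(e^{\ii\alpha}))$, which tends to $0$ by Proposition \ref{prop:circle}.

For any fixed $K$, $\det(K+V)$ is a nonzero polynomial in $v_1,\dots,v_M$. As $\mu$ has no atom, $K+V$ is almost surely invertible. So for fixed $M$ the convergence in Lemma \ref{lem:cayley} holds in $L^2$, and \eqref{eq:lip} gives the first statement.

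For the second, take a grid $E_0<\dots<E_r$ and put
\begin{equation}\label{eq:grid}
\tilde f=f(E_0)+\sum_{s=1}^r\big(f(E_s)-f(E_{s-1})\big)\mathbf 1_{(E_s,\infty)}.
\end{equation}
The number of eigenvalues of $K+V$ above $E_s$ is almost surely $M-\Neg(K-E_s+V)$. So the first statement gives $\Delta(\Tr\tilde f(K+V))\le\varepsilon_M$. As the grid is refined and extended, $\tilde f\to f$ boundedly at all continuity points of $f$. The countably many other points are almost surely not eigenvalues. Thus $\Tr\tilde f(K+V)\to\Tr f(K+V)$ in $L^2$, and we conclude by \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf The atomless case.} The entries of $V=\Sigma^{-1}$ have an admissible law. For $E>0$,
$$\Sigma^{1/2}XX^T\Sigma^{1/2}-E=-E\,\Sigma^{1/2}\big(V-E^{-1}XX^T\big)\Sigma^{1/2}.$$
By Sylvester's law of inertia,
\begin{equation}\label{eq:sylvester}
\cN(E)=\Neg\big(V-E^{-1}XX^T\big).
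\end{equation}
Also, a fixed $E>0$ is almost surely not an eigenvalue of \eqref{eq:model}. The eigenvalue $0$ has the deterministic multiplicity $M-\rank X$ and does not contribute to the fluctuation. We now use \eqref{eq:grid} with grids in $(0,\infty)$ and the first part of Theorem \ref{thm:additive}, exactly as above. This gives $\Delta(\sum_if(\lambda_i))\le\varepsilon_M$ for all $N$, all $X$ and all $f$ with $\|f\|_{TV}\le1$.

{\bf The case of an atom.} Let $q=\nu(\{s\})$ and $q_+=\nu((s,\infty))$. Then $0<q<1$, since the support of $\nu$ contains an interval. Put $k=\lfloor qM\rfloor$ and let $Y=(i^{\,j-1})$ be the $M\times k$ Vandermonde matrix. For any set $Z$ of rows, the submatrix $Y_Z$ has rank $\min\{|Z|,k\}$. Take
$$X=(I+\delta YY^T)^{1/2},\qquad\delta>0.$$
By \eqref{eq:sylvester}, $\cN(s)$ is the number of positive eigenvalues of $D+\delta YY^T$, where $D=I-s\Sigma^{-1}$.

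Fix $M$ and $\Sigma$, and let $Z=\{i:\sigma_i=s\}$. For small $\delta$, the block of $D+\delta YY^T$ indexed by $Z^c$ is invertible and has $\#\{i:\sigma_i>s\}$ positive eigenvalues. Its Schur complement is
$$\delta\,Y_Z\Big(I-\delta\,Y_{Z^c}^T\big(D_{Z^c}+\delta Y_{Z^c}Y_{Z^c}^T\big)^{-1}Y_{Z^c}\Big)Y_Z^T.$$
For small $\delta$ this is positive semidefinite of rank $\min\{|Z|,k\}$. Inertia is additive over a block and its Schur complement. We can therefore choose a deterministic $\delta=\delta_M$ such that $\|X-I\|\to0$ and, with probability tending to $1$,
$$\cN(s)=\#\{i:\sigma_i>s\}+\min\{|Z|,k\}.$$
By the multinomial CLT, $M^{-1/2}(\cN(s)-(q+q_+)M)$ converges in distribution to $\xi_1+\min\{\xi_2,0\}$. Here $(\xi_1,\xi_2)$ is centered Gaussian with $\Var\xi_2=q(1-q)$ and $\Cov(\xi_1,\xi_2)=-qq_+$.

Write $\xi_1=-t\xi_2+\xi_3$, where $t=q_+/(1-q)\in[0,1]$ and $\xi_3$ is independent of $\xi_2$. The variable $\min\{\xi_2,0\}-t\xi_2$ is nonpositive and not constant, so it is not Gaussian. By Cram\'er's decomposition theorem, neither is its sum with $\xi_3$. Since $\Var\cN(s)\le M$, a subsequence with $\Delta(\cN(s))\to0$ would force this limit to be Gaussian. Hence $\liminf\Delta(\cN(s))>0$.
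\end{proof}

\section{Proof of Proposition \ref{prop:variance} and of the corollaries}\label{sec:consequences}

We use the following form of Bessel's inequality. If $\cG_1,\dots,\cG_r$ are independent $\sigma$-algebras, then
\begin{equation}\label{eq:bessel}
\Var F\ge\sum_i\Var\big(\E[F|\cG_i]\big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:variance}]
The nonzero eigenvalues of \eqref{eq:model} are those of $\sum_i\sigma_ix_i^Tx_i$. By interlacing, $\cN(E)$ is nondecreasing in $\sigma_i$ and varies by at most $1$. The upper bound is then the Efron--Stein inequality.

Let $u_i(\sigma_i)=\E[\cN(E)|\sigma_i]$. By monotonicity, $\E|u_i(\sigma_i)-u_i(\sigma_i')|=p_i(E)$. So $\Var u_i(\sigma_i)\ge p_i(E)^2/2$. The lower bound follows from \eqref{eq:bessel} and the Cauchy--Schwarz inequality.

Finally, $\int_0^\infty\cN(E)\,dE=\sum_i\sigma_i\|x_i\|^2$. The change in $\cN(E)$ caused by resampling $\sigma_i$ has the same sign for all $E$. Hence $\int_0^\infty p_i(E)\,dE=\|x_i\|^2\,\E|\sigma_i-\sigma_i'|$, and we sum over $i$.
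\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eigenvalue}]
Since $g$ is continuous, $\nu$ is admissible. Put $\tau_i=\log\sigma_i$ and $\theta=g'/g$, and let $\mathcal I=\E\,\theta(\tau_1)^2$ and $T=\sum_i\theta(\tau_i)$. Let $\P_t$ be the law under which the $\tau_i$ are iid with density $g(\cdot+t)$. This location family is differentiable in quadratic mean, which has two standard consequences \cite[Chapter 12]{LR}.
\begin{itemize}
\item For fixed $M$ and any bounded statistic $F$, we have $\frac d{dt}\E_tF\big|_{t=0}=\Cov(F,T)$.
\item (Le Cam's third lemma.) Suppose $(F_M,T/\sqrt M)$ converges under $\P_0$ to a centered Gaussian vector whose first coordinate has variance $s^2$ and whose covariance is $c$. Then $F_M$ converges under $\P_{x/\sqrt M}$ to $N(cx,s^2)$.
\end{itemize}
By scaling, $\cN(Ee^t)$ under $\P_0$ has the same law as $\cN(E)$ under $\P_t$. So $\rho(E)$ exists and
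$$\Cov(\cN(E),T)=-ME\rho(E).$$
In particular $M(E\rho(E))^2/\mathcal I\le\Var\cN(E)\le M/2$. It suffices to prove the convergence along subsequences on which $E\rho(E)\to a>0$ and $\Var\cN(E)/M\to s^2>0$.

For each $y>0$ we have $\#\{i:\sigma_i>y\}=\Neg(\Sigma^{-1}-y^{-1}I)$. So by \eqref{eq:sylvester} and Theorem \ref{thm:additive},
$$\Delta\Big(c_1\cN(E)+c_2\sum_i\tilde\theta(\tau_i)\Big)\to0$$
for all real $c_1,c_2$ and every step function $\tilde\theta$. Step functions are dense in $L^2(g)$, so by \eqref{eq:lip} the same holds with $\theta$ in place of $\tilde\theta$. Hence $M^{-1/2}(\cN(E)-k,\,T)$ converges to a centered Gaussian vector with variances $s^2$ and $\mathcal I$ and covariance $-a$.

By Le Cam's third lemma, $M^{-1/2}(\cN(Ee^{x/\sqrt M})-k)$ converges in distribution to $N(-ax,s^2)$. Therefore
$$\P\big(\lambda_k\le Ee^{x/\sqrt M}\big)=\P\big(\cN(Ee^{x/\sqrt M})<k\big)\to\P(Z\le ax/s),$$
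where $Z$ is standard Gaussian. So $\sqrt M(\lambda_k-E)/E$ converges in distribution to $N(0,s^2/a^2)$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:anderson}]
We have $n_L=\Neg(A_L-E+V)$ and $M=L^d$. By Theorem \ref{thm:additive} and \eqref{eq:bd}, it remains to show that $\Var n_L\ge cL^d$ for large $L$. We use a block argument of the kind introduced by Wehr and Aizenman \cite{WA}.

Choose $t_1<t_2$ in $(a,b)\cap(E-2d,E+2d)$. The eigenvalues of $A_\ell$ are $2\sum_{i=1}^d\cos(\pi k_i/(\ell+1))$ with $1\le k_i\le\ell$. So for some $c_0>0$ and all large $\ell$, at least $c_0\ell^d$ of them lie in $[E-t_2,E-t_1)$. Fix such an $\ell$ with $c_0\ell^d\ge8d\ell^{d-1}+1$.

Consider a cube of side $\ell$ inside the box. Let $\Omega_1$ be the event that $v_j\le t_1$ throughout the cube, and $\Omega_2$ the event that $v_j\ge t_2$ throughout the cube. Their probabilities are positive and do not depend on $L$. Removing the edges that leave the cube is a perturbation of rank at most $4d\ell^{d-1}$. Hence, whatever the potential outside the cube, $n_L$ is larger for any configuration in $\Omega_1$ than for any configuration in $\Omega_2$, by at least $c_0\ell^d-8d\ell^{d-1}\ge1$.

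So the conditional expectation of $n_L$ given the potential in the cube has variance at least $\P(\Omega_1)\P(\Omega_2)$. The box contains $\lfloor L/\ell\rfloor^d$ disjoint cubes, and \eqref{eq:bessel} completes the proof.
\end{proof}

\appendix

\section{Proofs of the auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:schur}]
\begin{enumerate}
\item Let $C$ be the complement of $S$, and put
$$U'=U_{SS}+U_{SC}W_C(I-U_{CC}W_C)^{-1}U_{CS}.$$
Given $x\in\C^S$, let $y=(I-U_{CC}W_C)^{-1}U_{CS}x$. Then $U$ maps $(x,W_Cy)$ to $(U'x,y)$. So
$$\|U'x\|^2+\|y\|^2\le\|U\|^2(\|x\|^2+\|y\|^2),$$
which gives $\|U'\|\le\|U\|$. Schur's determinant formula gives
$$\det(I-UW)=\det(I-U_{CC}W_C)\det(I-U'W_S).$$
Thus the two sides of the claimed identity have the same exponential. They are continuous in $w_S$ and agree at $w_S=0$, so they are equal.

\item The first identity is the case $S=\{j\}$, with $\gamma_j=U'$. Differentiating the determinant gives $w_j\partial L_U/\partial w_j=-(RUW)_{jj}=1-R_{jj}$. Comparing this with the derivative of $\log(1-\gamma_jw_j)$ gives the last identity.

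\item The number $1-\gamma\zeta$ has positive real part. Also,
$$\frac d{d\alpha}\arg(1-\gamma e^{\ii\alpha})=\frac12\Big(1-\frac{1-|\gamma|^2}{|1-\gamma e^{\ii\alpha}|^2}\Big),$$
and the Poisson kernel on the right has integral $2\pi$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ward}]
Let $P$ be diagonal with $P_{jj}=0$ and $P_{ii}=(1-|w_i|^2)^{1/2}$ for $i\ne j$. Given a vector $y$, put $x=R(w)Py$. Then $x-Py=UWx$, so
$$\|x-Py\|^2\le\|Wx\|^2\le\|x\|^2-\|Px\|^2.$$
Expanding the left side gives $\|Px\|^2\le2\|Px\|\,\|y\|$. Hence $\|PR(w)P\|\le2$, and the same holds for $w'$.

The matrix $R(w)-R(w')=R(w)U(W-W')R(w')$ has rank at most one. So $P(R(w)-R(w'))P$ has rank at most one and norm at most $4$. By the Cauchy--Schwarz inequality, the moduli of the diagonal entries of a rank one matrix sum to at most its norm.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cayley}]
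Let $K$ be Hermitian and $K_\kappa=K+\ii\kappa$. The matrix $U_\kappa=(K_\kappa+\ii)^{-1}(K_\kappa-\ii)$ is normal with eigenvalues in the open unit disc, so $\|U_\kappa\|<1$. Since $e^{\ii\alpha_j}=(v_j-\ii)/(v_j+\ii)$, for $w=e^{\ii\alpha}$ we have
$$I-U_\kappa W=2\ii\,(K_\kappa+\ii)^{-1}(K_\kappa+V)(V+\ii)^{-1}.$$
Let $y_1,\dots,y_M$ be the eigenvalues of $K+V$. We take the argument of the determinant and use $\arg(v_j+\ii)=\pi-\alpha_j/2$. This gives
\begin{equation}\label{eq:args}
\sum_k\arg(y_k+\ii\kappa)=\Im L_{U_\kappa}(e^{\ii\alpha})-\frac12\sum_j(\alpha_j-\pi)+\text{const}
\end{equation}
modulo $2\pi$, where the arguments on the left lie in $(0,\pi)$. Both sides are continuous in $v\in\R^M$, so \eqref{eq:args} holds exactly for a suitable constant independent of $v$.

As $\kappa\downarrow0$, the left side of \eqref{eq:args} stays bounded. It tends to $\pi\Neg(K+V)$ when $K+V$ is invertible. Moreover,
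$$\Im L_{(1-\kappa)I}(e^{\ii\alpha})=\sum_j\arg\big(1-(1-\kappa)e^{\ii\alpha_j}\big)\to\frac12\sum_j(\alpha_j-\pi)$$
boundedly. Let $U_{s,\kappa}$ be the matrix associated with $K_s$. Then
$$F_\kappa=\frac1\pi\sum_sc_s\big(\Im L_{U_{s,\kappa}}-\Im L_{(1-\kappa)I}\big)$$
belongs to $\cC_M$, because $2/\pi\le1$, and it has the required properties.
\end{proof}

\end{document}
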